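# Real Preferences in Three Dimensions: Universal Norms and Optimal Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial models in social choice and recommendation place voters and alternatives in a common normed space, so that every voter prefers nearer alternatives. For $n$ voters and $m$ alternatives, $\min\{n,m-1\}$ dimensions are known to suffice under every $p$-norm, and the Euclidean norm essentially needs that many. We study how much can be gained by choosing another norm. One explicit norm on $\mathbb R^3$ represents *every* preference profile, and a Baire-typical norm on $\mathbb R^3$ represents every strict profile. In contrast, some profile with three voters fails in all normed planes.

Our main result concerns the *margin* of an embedding, the relative gap between the distances to consecutively ranked alternatives. Allow the norm to depend on the profile. For every fixed $d\ge3$ and almost all strict profiles with $n$ and $m$ polynomially related, the best margin in $\mathbb R^d$ is

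$$\frac{n^{o(1)}}{m}\ \max_{\substack{k+l=d-1\\ k,l\in\{1,2,\dots\}}}\ \min\{n^{-2/k},\,m^{-2/l}\}.$$

For $n=m$, the exponent therefore improves only in odd dimensions.

## 1 Introduction

Models of elections, recommender systems, and methods for learning from human comparisons all explain rankings by geometry: an agent likes an item because the item is close. Such a model requires two choices, a dimension and a way to measure distance. The first choice has been studied extensively, and the recurring conclusion is that general preferences need many dimensions. The second is usually made by default. This paper shows that the conclusion depends on that default, and quantifies the limitation that remains once the norm is chosen freely.

**Motivation and Related Work.** Bogomolnaia and Laslier [6] proved that all profiles with $n$ voters and $m$ alternatives embed into Euclidean space of dimension $\min\{n,m-1\}$, and that this is tight when indifferences are allowed. Chen et al. [8] obtained the upper bound for the Manhattan norm, and Zeitlin and Coupette [20] obtained it for all $p$-norms (see also [10]). On the negative side, almost all profiles fail to be Euclidean when $d\ll\min\{n,m\}$ [19]. Similar barriers are known for ordinal and triplet embeddings [3, 5].

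Zeitlin and Coupette began the study of arbitrary norms. They showed that two voters can be accommodated in every normed plane, and conjectured that $\min\{n,m-1\}$ dimensions suffice under every norm. They also asked whether this bound is tight for strict preferences, and whether a different norm can improve on the poor accuracy of low-dimensional Euclidean models. Their conjecture concerns the worst norm, and we do not address it. We take up the two questions, by asking what the best norm can do.

The closest geometric precedent is due to Naszódi and Taschuk [15]. They used the fact that a paraboloid is the sum of two parabolas to construct a convex body in $\mathbb R^3$ whose translates have infinite VC dimension. In our language, this concerns voters who only approve or disapprove, and it comes with no quantitative guarantee. Minkowski sums in convex position have also been studied in their own right [17].

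**Formal Setting and Intuition.** There are $m$ alternatives $a_1,\dots,a_m$ and $n$ voters $1,\dots,n$. A *profile* $\mathcal P$ assigns a complete weak order $\succsim_i$ to each voter $i$. It is *strict* if no voter is indifferent between distinct alternatives. The rank $\mathrm{rk}_ij\in[m]=\{1,\dots,m\}$ is one more than the number of alternatives that $i$ strictly prefers to $a_j$. We write $|x|$ for the Euclidean length of a vector.

**Definition 1 (Rank-preserving embedding [20]).** Points $\mathbf v_i,\mathbf a_j\in\mathbb R^d$ form a *rank-preserving embedding* of $\mathcal P$ into $(\mathbb R^d,\|\cdot\|)$ if

$$a_j\succsim_i a_{j'}\iff\|\mathbf v_i-\mathbf a_j\|\le\|\mathbf v_i-\mathbf a_{j'}\|.$$

If such points exist, $\mathcal P$ *rank-embeds* into this space.

An embedding is more useful if it survives errors in the distances. We measure this as follows.

**Definition 2 (Margin).** A rank-preserving embedding has *margin* $\gamma>0$ if

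$$a_j\succ_i a_{j'}\implies\|\mathbf v_i-\mathbf a_{j'}\|\ge(1+\gamma)\|\mathbf v_i-\mathbf a_j\|.$$

We write $\gamma_d(\mathcal P)$ for the supremum of the margins over all norms on $\mathbb R^d$ and all rank-preserving embeddings of $\mathcal P$.

For asymptotic statements, we fix $B\ge1$ and assume $n^{1/B}\le m\le n^B$. A property holds for *almost all* strict profiles if a uniformly random strict profile has it with probability tending to $1$ as $n\to\infty$ in this range.

**Main Contributions and Techniques.** In Section 2, we show that three dimensions suffice (Theorem 1). A closed-form norm on $\mathbb R^3$ represents all profiles, including those with indifferences. For strict profiles, the same holds for a typical norm in the sense of Baire category, the notion of typicality used for distance problems in [2]. We also show that the two-voter theorem of [20] extends to three voters in no normed plane.

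In Section 3, we prove our main result (Theorem 2). For every fixed $d\ge3$ and almost all strict profiles, it determines $\gamma_d(\mathcal P)$ up to a factor $n^{o(1)}$. For $n=m$, the answer is a staircase:

| Dimension $d$ | $3,\,4$ | $5,\,6$ | $7,\,8$ | $2k+1,\,2k+2$ |
|---|---|---|---|---|
| Best margin, up to $n^{o(1)}$ | $n^{-3}$ | $n^{-2}$ | $n^{-5/3}$ | $n^{-1-2/k}$ |

The construction gives $k$ dimensions to the voters, $l$ to the alternatives, and one to the distances. The difficulty is to show that no norm does better by letting voters and alternatives share a dimension. Counting alone cannot detect this. We prove it through a multiscale inequality for Minkowski sums that are robustly in convex position (Proposition 5).

In Section 4, we compare this with a norm that is fixed before the profile is known (Theorem 3). Then an inverse-polynomial margin requires $\Omega(\min\{n,m\})$ dimensions for almost all strict profiles, whichever norm is used.

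## 2 Rank-Preserving Embeddings into $\mathbb R^3$

We equip the set of norms on $\mathbb R^d$ with the complete metric $\max_{x\ne0}|\log(\nu(x)/\nu'(x))|$. A property holds for a *typical* norm if it holds on a countable intersection of dense open sets.

**Theorem 1 (Three dimensions are necessary and sufficient).**

1. *For $u=(x,y,z)$, let*
$$\|u\|_\star=\Big(|u|^2-\frac{z^4}{25\,|u|^2}\cos\frac xz\Big)^{1/2},$$
*where the second term is zero if $z=0$. This is a norm, and every profile rank-embeds into $(\mathbb R^3,\|\cdot\|_\star)$.*
2. *For each $d\ge3$, a typical norm on $\mathbb R^d$ admits rank-preserving embeddings of all strict profiles.*
3. *Some strict profile with three voters and $27$ alternatives rank-embeds into no normed plane.*

We treat the three statements in turn.

### 2.1 An Explicit Universal Norm

**Lemma 1 (Convexity).** *The function $\|\cdot\|_\star$ is a norm.*

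*Proof.* Write $\|u\|_\star^2=|u|^2-h(u)/25$, where $h=w\cos\phi$, $w=z^4|u|^{-2}$, and $\phi=x/z$. This function is even, positive away from the origin, and homogeneous of degree two. It suffices to prove that it is convex, since $\|\cdot\|_\star$ is then the gauge of a symmetric convex body.

Let primes denote derivatives along a line traversed at unit speed. At a point with $|u|=1$ and $z\ne0$, the first two derivatives of $|u|^{-2}$ are at most $2$ and $6$ in absolute value. Hence

$$|w'|\le6|z|^3,\qquad |w''|\le12+16+6=34,\qquad|\phi'|\le z^{-2},\qquad|\phi''|\le2|z|^{-3}.$$

It follows that $|h'|\le7z^2$ and

$$|h''|\le|w''|+2|w'\phi'|+w|\phi''|+w\phi'^2\le34+12+2+1=49.$$

By homogeneity, $|h|\le z^2$, $|h'|\le7|z|$, and $|h''|\le49$ wherever $z\neq0$. Thus, on a line not contained in the plane $z=0$, the function $\|u\|_\star^2$ is continuously differentiable, and its second derivative is at least $2-49/25>0$ except possibly at one point. On lines inside that plane, it equals $|u|^2$. ∎

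The oscillating term plays the same role as in the classical proof that sine functions have infinite VC dimension. It lets one coordinate of an alternative store its ranks for all voters.

**Definition 3 (Residue embedding).** Choose pairwise coprime integers $q_1,\dots,q_n>2m$, with product $Q$. By the Chinese remainder theorem, there are integers $0\le t_j<Q$ with $t_j\equiv\mathrm{rk}_ij\pmod{q_i}$ for all $i$. Set $z_i=q_i/(2\pi Q)$ and

$$\mathbf v_i=(0,0,-z_i),\qquad\mathbf a_j=\Big(t_j/Q,\ \sqrt{1-t_j^2/Q^2},\ 0\Big).$$

**Example 1.** For the cyclic profile $a_1\succ a_2\succ a_3$, $\ a_2\succ a_3\succ a_1$, $\ a_3\succ a_1\succ a_2$, the moduli $7,8,9$ give $(t_1,t_2,t_3)=(155,345,10)$. The alternatives lie on a circle and the voters on its axis, so under the Euclidean norm all voters would be completely indifferent.

**Proposition 1 (Universality).** *Every residue embedding is rank-preserving under $\|\cdot\|_\star$. For suitable moduli and $m\ge2$, it has margin $\exp(-O(n\log(nm)))$.*

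*Proof.* For $\mathbf a_j-\mathbf v_i$, the quotient $x/z$ equals $2\pi t_j/q_i$. Therefore

$$\|\mathbf a_j-\mathbf v_i\|_\star^2=1+z_i^2-\frac{z_i^4}{25(1+z_i^2)}\cos\frac{2\pi\,\mathrm{rk}_ij}{q_i}.$$

The angle lies in $(0,\pi)$, so for fixed $i$ this is a strictly increasing function of the rank.

The cosines for distinct ranks differ by at least $2\sin^2(\pi/q_i)\ge8/q_i^2$. Since the distances are bounded, the margin is $\Omega(Q^{-4})$. The $n$ smallest primes above $2m$ give $\log Q=O(n\log(nm))$. ∎

### 2.2 Typical Norms

The next proof inserts a small copy of the paraboloid configuration of [15] into an arbitrary unit sphere.

**Proposition 2 (Openness and density).** *Let $d\ge3$ and let $\mathcal P$ be strict. The norms on $\mathbb R^d$ under which $\mathcal P$ rank-embeds form a dense open set.*

*Proof.* The set is open because an embedding has to satisfy finitely many strict inequalities.

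For density, take a norm $\nu$ and $\varepsilon>0$. Using a unit vector and a supporting functional at it, choose coordinates in which $\nu(\mathbf e_3)=1$ and $|x_3|\le\nu(x)$ for all $x$. For small $\lambda>0$, set

$$\mathbf v_i=-\lambda i\,\mathbf e_1+\lambda^2i^2\mathbf e_3,\qquad\mathbf a_j=\lambda j\,\mathbf e_2+(1-\lambda^2j^2)\mathbf e_3.$$

For $(s,t)\in[n]\times[m]$, put $\rho_{st}=\mathrm{rk}_st/(2m)$ and

$$f_{st}(x)=2\lambda sx_1+2\lambda tx_2+\big(1-\lambda^2(s^2+t^2-\rho_{st})\big)x_3.$$

As $\lambda\to0$,

$$f_{st}(\mathbf a_j-\mathbf v_i)=1+\lambda^2\big(\rho_{st}-(s-i)^2-(t-j)^2\big)+O(\lambda^4).$$

Since $0<\rho_{st}\le1/2$, this is largest at $(s,t)=(i,j)$ when $\lambda$ is small.

Consider the norm $\nu'=\max\{\nu,\ (1+\varepsilon)\max_{s,t}|f_{st}|\}$. As $\lambda\to0$, each $f_{st}$ tends to $x_3$ and each $\nu(\mathbf a_j-\mathbf v_i)$ tends to $1$. So for small $\lambda$, we have $\nu\le\nu'\le(1+2\varepsilon)\nu$ and

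$$\nu'(\mathbf a_j-\mathbf v_i)=(1+\varepsilon)\big(1+\lambda^2\rho_{ij}+O(\lambda^4)\big).$$

The embedding is therefore rank-preserving under $\nu'$ for small $\lambda$. ∎

### 2.3 An Obstruction in Every Plane

**Proposition 3 (Three voters in the plane).** *Index $27$ alternatives by $\{1,2,3\}^3$. Let voter $i\in\{1,2,3\}$ rank them by their $i$-th index, breaking ties arbitrarily. This profile rank-embeds into no normed plane.*

*Proof.* Suppose that it does. All required inequalities are strict. We may thus assume that the voters occupy distinct points and, after adding a small multiple of $|\cdot|$, that the norm is strictly convex. Two distinct circles of such a norm meet in at most two points [11].

Around each voter, draw two circles that separate its three groups of nine alternatives and pass through no alternative. The $27$ alternatives lie in different regions of the complement of these six circles.

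Now count the regions by adding the circles one at a time. Earlier circles cut a new circle into arcs, and each arc adds at most one region. The circles of voter $1$ give three regions. The first circle of voter $2$ adds at most three. Indeed, if it is cut into four arcs, it meets both earlier circles, and the first arc that joins these two disjoint circles adds no region. The second circle of voter $2$ adds at most four regions, and each circle of voter $3$ at most eight. The total is at most $26$, a contradiction. ∎

*Proof of Theorem 1.* Part 1 follows from Lemma 1 and Proposition 1. Part 2 follows from Proposition 2, since there are countably many strict profiles. Part 3 is Proposition 3. ∎

## 3 Optimal Margins under Arbitrary Norms

We now ask how robust an embedding can be when the norm is fitted to the profile. For $d\ge3$, define

$$\eta_d(n,m)=\max_{k+l=d-1}\ \min\{n^{-2/k},\,m^{-2/l}\},$$

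where $k$ and $l$ range over the positive integers.

**Theorem 2 (The optimal margin in each dimension).**

1. *For all $d\ge3$, every profile satisfies*
$$\gamma_d(\mathcal P)\ge\frac{3}{32}\cdot\frac{\eta_d(n,m)}m.$$
2. *Fix $d\ge3$, $B\ge1$, and $\delta>0$. There is a constant $C$ such that almost all strict profiles with $n^{1/B}\le m\le n^B$ satisfy both*
$$\gamma_d(\mathcal P)\le n^{\delta}\,\frac{\eta_d(n,m)}m\qquad\text{and}\qquad\gamma_d(\mathcal P)\le C\,\frac{(nm)^{-2/(d-1)}}m.$$

For $n=m$ and odd $d$, the last bound matches Part 1 up to a constant factor. In particular, almost all strict profiles with $n=m$ have $\gamma_3(\mathcal P)=\Theta(n^{-3})$.

The proof has three steps. We first construct the embeddings (Proposition 4). We then show that a good embedding of a random profile yields a Minkowski sum that is robustly in convex position (Lemma 2). Finally, we bound the summands of such a sum (Proposition 5).

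### 3.1 Embeddings with Large Margin

**Definition 4 (Split embedding).** Let $d=k+l+1$ with $k,l\ge1$, and let $s=\frac12\min\{n^{-1/k},m^{-1/l}\}$. Choose $p_1,\dots,p_n\in\mathbb R^k$ of length at most $1/2$ and at mutual distance at least $s$. Choose $b_1,\dots,b_m\in\mathbb R^l$ in the same way. With $c_i=\sqrt{1-|p_i|^2}$, set

$$\mathbf v_i=(-p_i/c_i,\ 0,\ 0),\qquad\mathbf a_j=\big(0,\ b_j,\ \sqrt{1-|b_j|^2}\big).$$

These points exist because, by comparison of volumes, a maximal $s$-separated subset of a ball of radius $1/2$ in $\mathbb R^k$ has at least $(2s)^{-k}$ elements.

**Proposition 4 (Margin of the split embedding).** *For every profile, there is a norm under which the split embedding is rank-preserving with margin $3s^2/(8m)$.*

*Proof.* The vectors

$$u_{ij}=c_i(\mathbf a_j-\mathbf v_i)=\big(p_i,\ c_ib_j,\ c_i\sqrt{1-|b_j|^2}\big)$$

have length one. Since $c_i\ge\sqrt3/2$, they are at mutual distance at least $\sqrt3s/2$, and their last coordinates are at least $3/4$. The inner product of any two of them therefore lies in $[0,1-\theta]$, where $\theta=3s^2/8$. Define

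$$\|x\|=\max\Big\{|x|,\ \max_{i,j}\ e^{\theta\,\mathrm{rk}_ij/m}\,|u_{ij}\cdot x|\Big\}.$$

As $e^\theta(1-\theta)\le1$, the maximum for $x=u_{ij}$ is attained by the term $(i,j)$. Thus $\|\mathbf a_j-\mathbf v_i\|=e^{\theta\,\mathrm{rk}_ij/m}/c_i$, and the margin is at least $\theta/m$. ∎

### 3.2 From Random Profiles to Convex Position

We cannot take a union bound over all norms. Following an idea of Matoušek [12], we count relations between convex hulls instead, as these do not depend on the norm. We use the following sign-pattern bound [13, Theorem 6.2.1]: for $s\ge K\ge2$, any $s$ real polynomials of degree at most $\Delta$ in $K$ variables attain at most $(50\Delta s/K)^K$ sign vectors in $\{-,0,+\}^s$.

**Lemma 2 (Robust convex position).** *Fix $d$ and $B$. There is a constant $C$ such that almost all strict profiles have the following property. For every $0<\varepsilon\le1$, every norm on $\mathbb R^d$, and every embedding with margin $4\varepsilon/m$, there are*

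- *radii $r_i>0$ with $r_{i'}\ge\varepsilon r_i/2$ for all $i,i'$,*
- *a set $S\subseteq[n]\times[m]$ that omits at most $C(n+m)\log(nm)$ pairs, and*
- *vectors $\phi_e\in\mathbb R^d$ for $e\in S$,*

*such that the points $z_{ij}=(\mathbf a_j-\mathbf v_i)/r_i$ satisfy*

$$\phi_e\cdot z_e=1\qquad\text{and}\qquad|\phi_e\cdot z_f|\le1-\varepsilon/2\qquad\text{for all distinct }e,f\in S.\tag{1}$$

*Proof.* Label every pair $(i,j)$ *top*, *middle*, or *bottom*, independently and uniformly. Each voter ranks the alternatives by label and breaks ties uniformly at random. This generates a uniformly random strict profile.

With probability $1-O(n^2e^{-\Omega(m)})$, both of the following hold.

- Every voter gives each label to at least $m/4$ alternatives.
- For all $i\ne i'$, some alternative $a$ is top for both voters, and some alternative $b$ is bottom for $i$ and top for $i'$.

Under these conditions, take any embedding with margin $4\varepsilon/m$. Let $r_i>0$ be the distance from voter $i$ to its best middle alternative. For $m>4$,

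$$\|z_e\|\le1\ \text{ if $e$ is top},\qquad\|z_e\|\ge(1+4\varepsilon/m)^{m/4}>1+\varepsilon\ \text{ if $e$ is bottom}.\tag{2}$$

The claim about the radii follows from

$$(1+\varepsilon)r_i\le\|\mathbf v_i-\mathbf b\|\le\|\mathbf v_i-\mathbf a\|+\|\mathbf a-\mathbf v_{i'}\|+\|\mathbf v_{i'}-\mathbf b\|\le r_i+2r_{i'}.\tag{3}$$

Next, consider arbitrary positions, positive radii, and $\varepsilon$. These are at most $(d+1)(n+m)$ real parameters. Call $(e,F)$ a *dependence* if $e\notin F$, $1\le|F|\le d+1$, and

$$z_e\in(1+\varepsilon)\,\mathrm{conv}\{\pm z_f:f\in F\}.$$

Its *support* is $\{e\}\cup F$. By quantifier elimination, whether a given $(e,F)$ is a dependence is determined by the signs of $O_d(1)$ polynomials of degree $O_d(1)$ in the parameters. There are $O_d((nm)^{d+2})$ candidates $(e,F)$. By the sign-pattern bound, the list of all dependences takes at most $\exp(C_0(n+m)\log(nm))$ different values, where $C_0=C_0(d)$.

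Set $T=\lceil3^{d+2}(C_0+1)(n+m)\log(nm)\rceil$. For every possible list that contains $T$ dependences with disjoint supports, fix $T$ such dependences before drawing the labels. Say that $(e,F)$ is *violated* if $e$ is bottom and all pairs in $F$ are top. The fixed dependences of a list are violated independently, each with probability at least $3^{-(d+2)}$. The probability that none is violated is thus at most $\exp(-3^{-(d+2)}T)$. By a union bound, with probability tending to $1$, every such list contains a violated dependence.

By (2) and the triangle inequality, the list that comes from an actual embedding contains no violated dependence. So a maximal family of its dependences with disjoint supports has fewer than $T$ members. Delete their supports, and let $S$ be the set of remaining pairs.

No dependence is supported in $S$. By Carathéodory's theorem, each $z_e$ with $e\in S$ therefore lies outside $(1+\varepsilon)\,\mathrm{conv}\{\pm z_f:f\in S\setminus\{e\}\}$. A separating functional, normalized to take the value $1$ at $z_e$, satisfies (1), because $1/(1+\varepsilon)\le1-\varepsilon/2$. ∎

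### 3.3 Minkowski Sums in Robust Convex Position

This subsection proves that a dimension cannot be shared. The statement is purely geometric. It says that if all sums $u_i+w_j$ robustly span distinct extreme rays of a cone, then one of the two summands is small.

**Proposition 5 (Dimensions cannot be shared).** *Let $k,l\ge0$ be integers, let $N=k+l+3$, and let $\sigma>0$. There is a constant $C$ with the following property. Let $I,J$ be nonempty finite sets, let $0<\eta\le1$, and let $u_i,w_j,g_{ij}\in\mathbb R^N$ for $i\in I$ and $j\in J$. Put $x_{ij}=u_i+w_j$, and suppose that*

$$g_e\cdot x_e=0\quad\text{for all }e\in I\times J,\qquad\eta\le g_e\cdot x_f\le1\quad\text{for all }e\ne f.$$

*Then $|I|\le C\eta^{-k/2-\sigma}$ or $|J|\le C\eta^{-l/2-\sigma}$.*

We need two lemmas and one standard fact.

*Bases of maximum volume.* Every finite set of vectors contains a basis of its span in which all its elements have coefficients in $[-1,1]$. To see this, choose a basis of maximum volume and apply Cramer's rule (cf. [4]).

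Given finitely many $g_e\in\mathbb R^N$, choose such a basis $g_{e_1},\dots,g_{e_r}$ among them. Replace each $g_e$ by its coefficient vector and each point $x$ by $(g_{e_1}\cdot x,\dots,g_{e_r}\cdot x)$, padding both with zeros to length $N$. This is linear in $x$ and preserves all products $g_e\cdot x$. We call it passing to *adapted coordinates*. Afterwards, all $g_e$ lie in $[-1,1]^N$, and so does every $x$ with $\max_e|g_e\cdot x|\le1$.

The first lemma is a version for cones of the classical bound on the number of disjoint caps of a convex body (cf. [9]). Its proof uses Minty's device [14] of combining a point and its normal into one vector.

**Lemma 3 (Packing).** *Let $q\ge2$ and $0<\tau<1$. Let $(p_e,y_e)_{e\in E}$ be finitely many pairs of vectors of length at most one in $\mathbb R^q$. Suppose that $|p_e\cdot y_e|\le\tau$ for all $e$, and that*

$$p_e\cdot y_f\ge-\tau\qquad\text{and}\qquad p_e\cdot y_f+p_f\cdot y_e\ge16\tau\qquad\text{for all }e\ne f.$$

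*Then $|E|=O_q\big(\tau^{-(q-2)/2}+\log^2(2/\tau)\big)$.*

*Proof.* At most one index has $|p_e|\le\tau$, and at most one has $|y_e|\le\tau$. Sort the others into $O(\log^2(2/\tau))$ classes given by $\alpha/2<|p_e|\le\alpha$ and $\beta/2<|y_e|\le\beta$, where $\alpha,\beta\in\{1,\frac12,\frac14,\dots\}$.

Consider a class with at least two members. Divide its vectors $p_e$ by $\alpha$ and its vectors $y_e$ by $\beta$. The hypotheses now hold with $\tau'=\tau/(\alpha\beta)$, and they force $\tau'\le1/8$. The vectors $p_e$ and $y_e$ have length greater than $1/2$, and the cosine of their angle lies in $[-\frac12,\frac12]$. So the parallelogram

$$Z_e=\{sp_e-ty_e:\ s,t\in[1,2]\}$$

has area at least $\sqrt3/8$.

For $e\neq f$, the difference between a point of $Z_e$ and a point of $Z_f$ has the form $P-Y$, with $P=sp_e-s'p_f$ and $Y=ty_e-t'y_f$. We have

$$-P\cdot Y=st'\,p_e\cdot y_f+s't\,p_f\cdot y_e-st\,p_e\cdot y_e-s't'\,p_f\cdot y_f\ge(16-6-8)\tau'=2\tau'.$$

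Hence $|P-Y|^2\ge-4P\cdot Y\ge8\tau'$, and the $\sqrt{\tau'}$-neighborhoods of the parallelograms are disjoint. They lie in a ball of radius $5$, and each has volume $\Omega_q(\tau'^{(q-2)/2})$. The class therefore has $O_q((\alpha\beta/\tau)^{(q-2)/2})$ members.

It remains to sum over the classes. For $q=2$, each contributes $O(1)$. For $q>2$, the bounds form a geometric series in $\alpha$ and $\beta$, to which we add one for each singleton class. ∎

The second lemma provides a single partition that is economical on all subspaces at once. We obtain it from a net in Thompson's metric [18] on the functionals. Nets in the related Hilbert metric are used for convex approximation in [1].

**Lemma 4 (Partition).** *For each $N$ there is a constant $C_1\ge1$ with the following property. Let $(g_e,x_e)_{e\in S}$ be finitely many pairs of vectors in $[-1,1]^N$ with $g_e\cdot x_e=0$ and $g_e\cdot x_f\ge0$ for all $e,f$. For each $0<\tau<1$, the set $S$ can be partitioned into cells such that:*

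1. *If $e$ and $f$ lie in the same cell, then $g_e\cdot x_f\le C_1\tau$.*
2. *For every linear subspace $W$ of dimension $q\ge2$, the set $S_W=\{e:\mathrm{dist}(g_e,W)\le\tau\}$ meets at most $C_1\tau^{-(q-2)/2}\log^2(2/\tau)$ cells.*

*Proof.* Set $M=(N+1)\sqrt N$ and $\Lambda=16M^2+3M$. Define positive functions on $S$ and a pseudometric by

$$\psi_e(h)=g_e\cdot x_h+\tau,\qquad\rho(e,f)=\max_{h\in S}\Big|\log\frac{\psi_e(h)}{\psi_f(h)}\Big|.$$

Choose a maximal set of *centers* at mutual $\rho$-distance greater than $\log\Lambda$. Form the cells by assigning each index to a center within distance $\log\Lambda$. If $e$ and $f$ share a cell, then $g_e\cdot x_f\le\psi_e(f)\le\Lambda^2\psi_f(f)=\Lambda^2\tau$. This proves the first assertion.

A $\rho$-ball of radius $\log\Lambda$ around an index $e$ meets only $O_N(1)$ cells. Indeed, the center $c$ of such a cell satisfies $\rho(c,e)\le2\log\Lambda$. The corresponding functions $\psi_c/\psi_e$ take values in $[\Lambda^{-2},\Lambda^2]$, are at mutual distance at least $\Lambda^{-2}$ in the supremum norm, and lie in a linear space of dimension at most $N+1$. Comparing volumes bounds their number.

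Now let $E\subseteq S_W$ be a maximal subset with mutual $\rho$-distances greater than $\log\Lambda$. The balls of radius $\log\Lambda$ around its elements cover $S_W$, so it suffices to bound $|E|$.

For $e\in E$, choose a basis of maximum volume among the vectors $(x_h,1)/\psi_e(h)\in\mathbb R^{N+1}$, $h\in S$. Let $H_e$ be its index set, and put

$$y_e=\sum_{h\in H_e}\frac{\tau}{\psi_e(h)}\,x_h.$$

Since $\psi_e\ge\tau$ and $|H_e|\le N+1$, we have

$$|y_e|\le M,\qquad0\le g_e\cdot y_e\le M\tau,\qquad g_f\cdot y_e\ge0\quad\text{for all }f.$$

Expand any vector $(x_h,1)/\psi_e(h)$ in the chosen basis and take the inner product with $(g_f,\tau)$. This gives

$$\max_{h\in S}\frac{\psi_f(h)}{\psi_e(h)}\le\sum_{h\in H_e}\frac{\psi_f(h)}{\psi_e(h)}\le\frac{g_f\cdot y_e}{\tau}+M.$$

For distinct $e,f\in E$, the left-hand side exceeds $\Lambda$, possibly after exchanging $e$ and $f$. Consequently,

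$$g_e\cdot y_f+g_f\cdot y_e\ge(\Lambda-M)\tau.$$

Let $\pi$ be the orthogonal projection onto $W$. For $e,f\in E$, the products $\pi g_e\cdot\pi y_f$ and $g_e\cdot y_f$ differ by at most $M\tau$. By the choice of $\Lambda$, the pairs $(\pi g_e/M,\ \pi y_e/M)$ satisfy the hypotheses of Lemma 3 in $W$. That lemma gives the required bound on $|E|$. ∎

We combine the lemmas in an induction on scales, modeled on the broad–narrow method of Bourgain and Guth [7]. Think of $I\times J$ as a matrix. If the functionals in a row span many dimensions, the row occupies a large volume, and there can be few such rows. If they span few dimensions, the row meets few cells, and we can afford to treat each cell separately.

*Proof of Proposition 5.* For $S\subseteq I\times J$, let $\mathrm{row}(S)$ and $\mathrm{col}(S)$ be the numbers of rows and columns that meet $S$. Say that $S$ has *width at most $R$* if $g_e\cdot x_f\le R\eta$ for all $e,f\in S$.

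Take $C_1$ from Lemma 4. Fix $\tau\in(0,1)$, depending only on $N$ and $\sigma$, so small that

$$\kappa:=C_1\tau\le\tfrac12\qquad\text{and}\qquad C_1^{N+\sigma}\tau^\sigma\log^2(2/\tau)\le\tfrac12.\tag{4}$$

We claim that there is a constant $D=D(N,\sigma)$ such that, for all $R\ge\kappa$, every set $S$ of width at most $R$ satisfies

$$|S|\le D\,\Phi(S,R),\qquad\text{where }\ \Phi(S,R)=\mathrm{col}(S)\,R^{k/2+\sigma}+\mathrm{row}(S)\,R^{l/2+\sigma}.\tag{5}$$

Taking $S=I\times J$ and $R=1/\eta$ then proves the proposition with $C=2D$.

*Base case.* If $\kappa\le R<1$, then $|S|\le1$. So (5) holds provided that $D\ge\kappa^{-N-\sigma}$.

*Inductive step.* Let $R\ge1$, and assume (5) for $\kappa R$. Divide the functionals $g_e$, $e\in S$, by $R\eta$, and pass to coordinates adapted to them. Then $g_e,x_e\in[-1,1]^N$ for $e\in S$.

The hypothesis of the proposition covers all pairs, including those outside $S$. Hence, for $e=(i,j)\in S$ and all $i'\ne i$ and $j'\ne j$,

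$$g_e\cdot(u_{i'}-u_i)=g_e\cdot x_{i'j}\ge1/R,\qquad g_e\cdot(w_{j'}-w_j)=g_e\cdot x_{ij'}\ge1/R.\tag{6}$$

For any $(i',j')\in S$, the two numbers $g_e\cdot(u_{i'}-u_i)$ and $g_e\cdot(w_{j'}-w_j)$ are thus nonnegative, and their sum is $g_e\cdot x_{i'j'}\le1$. Each coordinate is either zero or the product with some $g_e$, $e\in S$. It follows that the points $u_i$ of the rows meeting $S$ lie in a cube of side one. The same holds for the points $w_j$ of the columns meeting $S$.

Call row $i$ *narrow* if all $g_{ij}$ with $(i,j)\in S$ lie within distance $\tau$ of one linear subspace of dimension $l+2$. Otherwise, call it *broad*. Define narrow and broad columns in the same way, with dimension $k+2$.

*Broad rows and columns.* In a broad row $i$, we can greedily select $l+3$ of these functionals, each at distance greater than $\tau$ from the span of its predecessors. Let $\Pi_i$ be the set of their linear combinations with coefficients in $[1,2]$. This is a parallelotope of dimension $l+3$ and volume at least $\tau^{l+3}$.

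Let $i\ne i'$ be broad rows, $g\in\Pi_i$, and $g'\in\Pi_{i'}$. By (6),

$$|(g-u_i)-(g'-u_{i'})|^2\ge-4(g-g')\cdot(u_i-u_{i'})\ge8/R.$$

The $R^{-1/2}$-neighborhoods of the sets $\Pi_i-u_i$ are therefore disjoint. They lie in a common ball of radius $O_N(1)$. Since $N-(l+3)=k$, each has volume $\Omega_N(\tau^NR^{-k/2})$.

Thus there are at most $C_2\tau^{-N}R^{k/2}$ broad rows, where $C_2=C_2(N)$. Each contains at most $\mathrm{col}(S)$ elements of $S$. Symmetrically, there are at most $C_2\tau^{-N}R^{l/2}$ broad columns, each with at most $\mathrm{row}(S)$ elements. Together they account for at most $C_2\tau^{-N}\Phi(S,R)$ elements of $S$.

*Narrow rows and columns.* Apply Lemma 4 to $S$. For each cell $c$, let $S_c$ consist of its elements whose row and column are both narrow. Each $S_c$ has width at most $\kappa R$. With $L=\log^2(2/\tau)$, the second assertion of Lemma 4 gives

$$\sum_c\mathrm{col}(S_c)\le C_1\tau^{-k/2}L\,\mathrm{col}(S),\qquad\sum_c\mathrm{row}(S_c)\le C_1\tau^{-l/2}L\,\mathrm{row}(S).$$

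By the induction hypothesis and (4),

$$\sum_c|S_c|\le D\sum_c\Phi(S_c,\kappa R)\le D\,C_1^{N+\sigma}\tau^\sigma L\,\Phi(S,R)\le\tfrac12D\,\Phi(S,R).$$

Adding the two contributions proves (5), provided that also $D\ge2C_2\tau^{-N}$. ∎

### 3.4 Matching the Bounds

*Proof of Theorem 2.* Part 1 is Proposition 4 with the best choice of $k$ and $l$.

For Part 2, let $n$ be large and let $\mathcal P$ have the property in Lemma 2. Take any embedding with margin $\gamma$, and apply that lemma with $\varepsilon=\min\{1,m\gamma/4\}$. For $e\in S$, put $g_e=\frac12(-\phi_e,1)\in\mathbb R^{d+1}$. By (1),

$$g_e\cdot(z_e,1)=0,\qquad\varepsilon/4\le g_e\cdot(z_f,1)\le1\quad\text{for distinct }e,f\in S.\tag{7}$$

*The second bound.* Pass to adapted coordinates and divide all vectors by $\sqrt{d+1}$. Lemma 3 applies with $q=d+1$ and $\tau=\varepsilon/(32(d+1))$. It gives

$$nm/2\le|S|=O(\varepsilon^{-(d-1)/2}).$$

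In particular, $\varepsilon<1$ for large $n$, so $\gamma=4\varepsilon/m$. The second bound follows.

*The first bound.* Write $\eta_d=\eta_d(n,m)$, and note that $\eta_d\ge n^{-2B}$. We may assume $\varepsilon\ge\eta_d$, since otherwise $\gamma\le4\eta_d/m$.

We first find a large complete rectangle in $S$. The set $S$ omits at most $(n+m)L$ pairs, where $L=\Theta(\log n)$. If $n\le m$, take the $\lfloor n/(4L)\rfloor$ rows with the fewest omissions. They contain at most $m/2$ omitted pairs in total, and we discard the columns of these pairs. If $m<n$, exchange the roles of rows and columns.

The radii differ by a factor of at most $2/\varepsilon\le2n^{2B}$. At the cost of another factor $O(\log n)$ in the number of rows, we may assume that they differ by a factor of at most two. After rescaling the embedding, we have $I\times J\subseteq S$ with

$$|I|=\Omega(n/\log^2n),\qquad|J|=\Omega(m/\log n),\qquad r_i\in[\tfrac12,1]\ \text{ for }i\in I.$$

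In the original coordinates, set $u_i=(-\mathbf v_i,r_i)$ and $w_j=(\mathbf a_j,0)$. Then $u_i+w_j=r_i(z_{ij},1)$. By (7), Proposition 5 applies with $N=d+1$ and $\eta=\varepsilon/8$.

Fix $0<\zeta<1$ and use $\sigma=\zeta/(4B^2)$. For large $n$, the factor $\eta^{-\sigma}$, the logarithms, and the constants together are at most $\min\{n,m\}^\zeta$. Hence, for all integers $k',l'\ge0$ with $k'+l'=d-2$,

$$n^{1-\zeta}\le\varepsilon^{-k'/2}\qquad\text{or}\qquad m^{1-\zeta}\le\varepsilon^{-l'/2}.\tag{8}$$

Let $k$ be the least nonnegative integer with $n^{1-\zeta}\le\varepsilon^{-k/2}$. Clearly $k\ge1$. Applying (8) to $(d-2,0)$ shows that $k\le d-2$, so $l=d-1-k$ is positive. Applying (8) to $(k-1,l)$ now gives $m^{1-\zeta}\le\varepsilon^{-l/2}$. Therefore

$$\varepsilon\le\min\{n^{-2/k},m^{-2/l}\}^{1-\zeta}\le\eta_d^{1-\zeta}\le n^{2B\zeta}\eta_d.$$

Choosing $\zeta<\delta/(2B)$ completes the proof. ∎

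The constant in Part 1 does not depend on $d$. For $n,m\ge2$, dimension $\lceil\log_2n\rceil+\lceil\log_2m\rceil+1$ therefore gives margin $3/(128m)$. For almost all strict profiles, no metric space at all does better by more than a constant factor. Indeed, the derivation of (3) works in any metric space and for any $\varepsilon>0$. Choosing $r_{i'}\le r_i$ there gives $\varepsilon\le2$, that is, a margin of at most $8/m$.

## 4 Margins under a Fixed Norm

The norms in Theorem 2 are fitted to the profile. This is unavoidable, as a standard argument with nets shows (see [16] for similar counting with neighborhood graphs).

**Theorem 3 (Norms chosen in advance).** *Fix any norm on $\mathbb R^d$, let $m\ge2$, and let $0<\gamma\le1$. A uniformly random strict profile has an embedding with margin $\gamma$ under this norm with probability at most*

$$m^22^{-n}+\frac{(10/\gamma)^{3d(n+m)}}{(m!)^n}.$$

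*Proof.* Except with probability $m^22^{-n}$, no alternative is unanimously preferred to another. Consider an embedding of such a profile with margin $\gamma$. Normalize it so that $\mathbf a_1=0$ and the set of alternatives has diameter one.

If $t$ and $t'$ are the distances from a voter to its first and second choices, then $\gamma t\le t'-t\le1$. So all points lie in the ball of radius $2/\gamma$.

The distances from a voter to any two alternatives differ by at least $\gamma/2$ times the larger one. Every alternative $a$ is at distance at least $1/2$ from some alternative $b$. A voter who prefers $b$ to $a$ is at distance at least $1/4$ from $a$. Comparing distances from this voter shows that $a$ is at distance at least $\gamma/8$ from every other alternative.

Consequently, the larger of the distances from any voter to two alternatives is at least $\gamma/16$, and the two differ by at least $\gamma^2/32$. Moving every point by at most $\gamma^2/200$ thus preserves all rankings.

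The ball of radius $2/\gamma$ has a $(\gamma^2/200)$-net with at most $(1+800/\gamma^3)^d\le(10/\gamma)^{3d}$ points. The profile is determined by a list of $n+m$ net points, which proves the bound. ∎

For polynomially related $n$ and $m$, a margin of $n^{-O(1)}$ under a fixed norm thus requires $d=\Omega(\min\{n,m\})$ for almost all strict profiles. For $n=m$ and $d=3$, almost all strict profiles have margin at most $\exp(-\Omega(n\log n))$ under any fixed norm. By Proposition 1, $\|\cdot\|_\star$ attains this up to the constant in the exponent.

## 5 Discussion and Conclusion

We studied how the dimension needed to represent preferences depends on the norm and on the required robustness.

**Theoretical Results and Implications.** Whether $\min\{n,m-1\}$ is the right order of magnitude depends on what is asked of an embedding. For exact representation it is not, as three dimensions suffice under a single norm (Theorem 1). For an inverse-polynomial margin under a norm chosen in advance, that order is necessary for almost all strict profiles, under every norm (Theorem 3). If the norm is fitted to the data, three dimensions again give an inverse-polynomial margin, and Theorem 2 gives the optimal exponent in each fixed dimension.

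For the spatial theory of voting, Theorem 1 means that no ranking data can refute the hypothesis that voters judge alternatives by a common norm on an unobserved three-dimensional space. The hypothesis acquires empirical content only through further restrictions, for instance on the norm or on the margin. In two dimensions, three voters can already refute it.

**Limitations and Future Work.** Our embeddings do not compress the profile. The residue embedding stores the rankings in long coordinates, and the split embedding stores them in the norm. The upper bounds on the margin concern uniformly random profiles with $n$ and $m$ polynomially related, and structured profiles may admit much larger margins.

The induction in Proposition 5 loses a factor $n^{o(1)}$. Theorem 2 avoids this loss for $n=m$ in odd dimensions, and we expect it to be unnecessary in general.

**Conjecture 1 (Exact order of the margin).** *For fixed $d\ge3$ and $B\ge1$, almost all strict profiles with $n^{1/B}\le m\le n^B$ satisfy $\gamma_d(\mathcal P)=\Theta(\eta_d(n,m)/m)$.*

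It would also be useful to understand the range between Theorems 2 and 3, where the norm is fitted within a family with a limited number of parameters. Polynomial norms of bounded degree and polyhedral norms with few facets are natural first cases.
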